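# Dividing a Social Network among Competing Products: A Győri–Lovász Theorem for Threshold Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the threshold model of Apt and Markakis, the market shares of $k$ competing products depend on the order of the adoptions. We ask which shares can arise. Call a network *robust* if every undecided node is offered all products and any $m$ products, acting jointly against their combined resistance, spread to all undecided nodes even when up to $m-1$ of these are removed. We prove that in a robust network every division of the undecided nodes into $k$ shares arises exactly. When one neighbour suffices for adoption and each product has one initial adopter, this is the Győri–Lovász theorem. The result follows from a Hall-type theorem valid for all networks.

A network with equally weighted neighbours and all products on offer is robust if each product could win all undecided nodes on its own were they to require $k$ times as many adopting neighbours. This is sharp: with one neighbour fewer, deciding whether equal shares can arise is NP-complete.

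We compute the order of adoptions in polynomial time for robust networks with at most three products. For any $k$ we do so when the above factor $k$ is raised to $2^{k-1}$, or when one ordering of the nodes witnesses the condition for all products.

## 1 Introduction

### 1.1 Background

In a threshold model [Gra78, KKT03], a node adopts a product once enough of its neighbours have done so. With a single product, the order of the adoptions has no effect on the final result. With several products it does, because a node won by one product is lost to the others.

Apt and Markakis [AM14] made this dependence the subject of their study. They characterized the networks in which one product can, or must, be adopted by everybody, and those with a unique outcome. For the remaining networks they considered one product at a time. Its largest possible spread is easy to compute, whereas with three products its smallest spread is hard even to approximate. They also showed that it is NP-complete to decide whether some outcome leaves no node undecided, and asked for classes of networks that behave better.

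Related work also concentrates on the fortunes of one product. The choice of initial adopters against a rival is studied in [BFO10]. The choice of an order that favours one of two alternatives is studied, in different models, in [CKP12, BE17]. These results do not say which shares $k$ products can obtain *simultaneously*.

In one special case a classical answer exists. Suppose that one adopting neighbour suffices and that each product has one initial adopter. An outcome in which everybody adopts is then a partition of the graph into connected parts with prescribed roots. Győri [Győ76] and Lovász [Lov77] proved that in a $k$-connected graph the sizes of these parts can be prescribed arbitrarily. Lovász's version also covers directed graphs. Versions with node weights appear in [CKL+07, CCI18], and the topological result behind Lovász's proof was extended to the bases of a single greedoid in [BKL85]. A polynomial time algorithm for all $k$ was found only recently [HJKM26].

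Threshold models, however, are meant for behaviour that needs reinforcement from several neighbours [CM07]. Such behaviour does not travel along paths, so Menger's theorem and network flows do not apply. A group of nodes that would convince a common neighbour may fail to do so when it is split between two products. Moreover, each product can spread by a different rule. We know of no earlier theorem on prescribed shares in this setting.

### 1.2 Contributions

The first part of the paper concerns existence.

- In Section 3 we prove a Hall-type theorem for arbitrary networks. Give each product a monotone goal. Then all goals can be met together, unless some $m$ products can reach a state in which none has met its goal and fewer than $m$ further nodes are willing to adopt any of them.
- In Section 4 we deduce the main result: **in a robust network every division of the market is attainable.** The weights are arbitrary and the thresholds may depend on the product. For equally weighted neighbours we also give a sufficient condition for robustness that can be tested in time $O(kn^2)$ and cannot be weakened by a single neighbour.

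The proof in Section 3 builds on Győri's idea of cascades, as presented by Hoyer and Thomas [HT16], from whom we take the word *dam*. We replace the cascades by a short induction that uses nothing about the adoption rules except their monotonicity.

The second part concerns computation.

- In Section 5 we give polynomial time algorithms for robust networks with at most three products, and for any number of products that take over along a common ordering. We also show that the problem becomes NP-complete immediately below our condition.
- In Section 6 we show, by a different method and with the factor $k$ replaced by $2^{k-1}$, that the nodes can be given valuations under which the choices made at *any* prices form an outcome of the diffusion. This yields an algorithm polynomial in both $n$ and $k$.

We do not obtain a polynomial time algorithm for all robust networks with four or more products.

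## 2 Preliminaries

We use the model of [AM14]. A **network** $(G,P,p,\theta)$ consists of:

- a directed graph $G$ on $n$ nodes, without loops or parallel edges, with edge weights $w_{ji}\in[0,1]$;
- a set $P=\{1,\dots,k\}$ of products, where $k\ge2$;
- a non-empty set $p(i)\subseteq P$ for each node $i$;
- thresholds $\theta(i,t)\in(0,1]$ for $t\in p(i)$.

The set $N(i)$ of **neighbours** of $i$ consists of the nodes with an edge to $i$. The weights of these edges sum to at most 1.

A node with $p(i)=\{t\}$ has adopted $t$. A node with $|p(i)|\ge2$ **can adopt** $t\in p(i)$ if $N(i)=\emptyset$, or if the edges from its neighbours that adopted $t$ have total weight at least $\theta(i,t)$. Adoption replaces $p(i)$ by $\{t\}$. A network is **reachable** if it results from a sequence of adoptions, and **final** if moreover no further adoption is possible. Simultaneous adoptions are allowed in [AM14], but they can always be performed one at a time.

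The following notions refer to the initial network. The **seeds** of $t$ form the set $S_t=\{i: p(i)=\{t\}\}$. The nodes that are not seeds are **undecided** and form the set $U$. A **source** is an undecided node without neighbours. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$.

For $X\subseteq U$, let $\Gamma_t(X)$ be the set of nodes $i\in U$ with $t\in p(i)$ that are sources or satisfy
$$\sum_{j\in N(i)\cap(S_t\cup X)}w_{ji}\ \ge\ \theta(i,t).$$
The map $\Gamma_t$ is monotone: $X\subseteq Y$ implies $\Gamma_t(X)\subseteq\Gamma_t(Y)$.

**Definition 2.1.**

- A **$t$-ordering** of $X\subseteq U$ is an enumeration $x_1,\dots,x_m$ of $X$ with $x_h\in\Gamma_t(\{x_1,\dots,x_{h-1}\})$ for all $h$. A set that has one is **$t$-feasible**.
- For $T\subseteq P$, a **$T$-configuration** is a family $(X_t)_{t\in T}$ of pairwise disjoint sets in which each $X_t$ is $t$-feasible. A node of $U$ that belongs to none of them is **unused**.
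- A **division** is a vector $(n_1,\dots,n_k)$ of non-negative integers with sum $|U|$. It is **attainable** if some $P$-configuration has $|X_t|=n_t$ for all $t$. □

Initial segments of $t$-orderings are $t$-feasible. So is $X+x$, whenever $X$ is $t$-feasible and $x\in\Gamma_t(X)$.

**Lemma 2.2.**

(i) A family $(X_t)_{t\in P}$ is a configuration iff, in some reachable network, $X_t$ is for each $t$ the set of nodes of $U$ that adopted $t$.

(ii) If $X\subseteq Y$ are both $t$-feasible, then every $t$-ordering of $X$ extends to a $t$-ordering of $Y$.

**Proof.** (i) The order in which nodes adopt $t$ is a $t$-ordering. Conversely, given a configuration, let the products spread one after another along their orderings.

(ii) Append the nodes of $Y\setminus X$ in the order in which they occur in a $t$-ordering of $Y$. Each is still preceded by all its former predecessors. □

An attainable division is therefore the vector of shares in a final network in which every node has adopted a product.

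A network is **unrestricted** if $p(i)=P$ for all $i\in U$. It is **equitable** if $w_{ji}=1/|N(i)|$ for every edge. In an equitable network, node $i$ needs
$$r(i,t):=\lceil\theta(i,t)\,|N(i)|\rceil$$
neighbours that adopted $t$. This number is 0 exactly for the sources.

**Example 2.3.** Take an unrestricted equitable network with $h$ sources and any positive number of *followers*. The neighbours of each follower are the sources, and it needs $r$ of them to adopt any product.

Suppose that $h=kr-1$. Each product can win the whole network. However, a product with a share of at least $r$ must hold at least $r$ sources. So no division with all shares at least $r$ is attainable. We shall see that for $h=kr$ all divisions are attainable. □

## 3 Bottlenecks

We begin with a result that holds for all networks.

**Definition 3.1.**

- The **frontier** of a $T$-configuration $R$ is
$$F(R):=\bigcup_{t\in T}\Gamma_t(R_t)\ \setminus\ \bigcup_{t\in T}R_t .$$
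- $R$ is a **bottleneck** if $|F(R)|<|T|$.
- A **goal** of product $t$ is a family of subsets of $U$ that is closed under taking supersets. Its members are called **sufficient** for $t$. □

**Theorem 3.2.** Assume a network and a goal for each product. Then at least one of the following exists:

(a) a $P$-configuration in which every $X_t$ is sufficient for $t$;

(b) a bottleneck $(R_t)_{t\in T}$ in which no $R_t$ is sufficient for $t$.

Suppose that neither exists. Take a maximal set $A\subseteq P$ that admits an $A$-configuration of sufficient sets, and fix $a\in P\setminus A$. A **candidate** is an $(A+a)$-configuration $W$ in which $W_t$ is sufficient for every $t\in A$. Candidates exist, since we may take $W_a=\emptyset$. By the choice of $A$, the set $W_a$ is never sufficient.

A **frame** consists of a set $T\subseteq A$, a $(T+a)$-configuration $R$, and a **dam** $d_t\in\Gamma_t(R_t)\setminus R_t$ for each $t\in T$. Its **size** is $|T|+\sum_{t\in T+a}|R_t|$. Let $W$ be a candidate with $R_t\subseteq W_t$ for all $t\in T+a$. We say that

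- $W$ **contains** the frame if $d_t\in W_t$ for all $t\in T$;
- $W$ **releases** the dam $d_s$ if $d_t\in W_t$ for all $t\in T-s$ and $d_s$ is unused in $W$.

Under the above supposition we have the following lemma.

**Lemma 3.3.** If some candidate contains a frame, then some candidate releases one of its dams.

**Proof.** A frame contained in a candidate has size at most $|U|$. So if the lemma fails, we can choose a counterexample $(T,R,d)$ of the largest size. Let $W$ be a candidate that contains it. Replacing $W_a$ by $R_a$, we may assume that $W_a=R_a$.

*Step 1: the frontier contains a node that is not a dam.*

The set $R_a$ is not sufficient. Neither is $R_s$ for $s\in T$, since otherwise replacing $W_s$ by $R_s$ would give a candidate that releases $d_s$. As (b) fails, $R$ is not a bottleneck, so $|F(R)|\ge|T|+1$. Fix a node $x\in F(R)$ that is not a dam, and a product $b\in T+a$ with $x\in\Gamma_b(R_b)$.

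*Step 2: every candidate $W'$ that contains the frame has $x\in W'_c$ for some $c\ne b$.*

Otherwise $x$ is unused in $W'$ or lies in $W'_b$. Since $x\in\Gamma_b(R_b)\subseteq\Gamma_b(W'_b)$, replacing $W'_b$ by $W'_b+x$ gives a candidate. Replacing $R_b$ by $R_b+x$ gives a larger frame with the same dams, and the new candidate contains it. By maximality, some candidate releases a dam of the larger frame. It then releases the same dam of the original frame, which is a contradiction.

*Step 3: moving a dam to $x$.*

By Step 2 we have $x\in W_c$ for some $c$. Since $W_a=R_a$, we have $c\ne a$. Choose a $c$-ordering of $W_c$. If $c\in T$, use Lemma 2.2(ii) to choose one that begins with $R_c+d_c$; note that $x\notin R_c+d_c$.

Let $R'_c$ be the set of nodes preceding $x$. Form a frame on $T+c$ by giving $c$ the set $R'_c$ and the dam $x$, and leaving the other products unchanged. By construction,
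$$R_c+d_c\subseteq R'_c\qquad\text{if }c\in T. \tag{1}$$
The new frame is contained in $W$. It is larger than the original one, by (1) if $c\in T$ and because of the extra dam otherwise. So some candidate $W'$ releases the dam of some product $s$ in the new frame.

If $s\neq c$, then by (1) $W'$ releases $d_s$ in the original frame, contrary to the choice of that frame. If $s=c$, then by (1) $W'$ contains the original frame, and $x$ is unused in $W'$. This contradicts Step 2. □

**Proof of Theorem 3.2.** Every candidate contains the frame with $T=\emptyset$ and $R_a=\emptyset$. This frame has no dam to release, which contradicts Lemma 3.3. □

The proof uses only that the maps $\Gamma_t$ are monotone. The theorem therefore holds for arbitrary monotone adoption rules, and in particular for any $k$ antimatroids on a common ground set. If the maps are constant and the sufficient sets are the non-empty ones, it is the non-trivial direction of Hall's marriage theorem.

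For market shares it takes a numerical form. For non-empty $T\subseteq P$, let $g(T)$ be the minimum of $\sum_{t\in T}|R_t|+|F(R)|$ over all bottlenecks $(R_t)_{t\in T}$. Such bottlenecks exist: let the products of $T$ spread until the frontier is empty.

**Corollary 3.4.** Assume a network and non-negative integers $n_1,\dots,n_k$ such that $\sum_{t\in T}n_t\le g(T)$ for all non-empty $T\subseteq P$. Then some $P$-configuration has $|X_t|=n_t$ for all $t$.

**Proof.** Call $X$ sufficient for $t$ if $|X|\ge n_t$. A bottleneck as in Theorem 3.2(b) would give
$$g(T)\le\sum_{t\in T}(n_t-1)+|T|-1<\sum_{t\in T}n_t .$$
So (a) holds. Now keep the first $n_t$ nodes of a $t$-ordering of each $X_t$. □

## 4 Attainable divisions

Next we give a condition on the graph and the thresholds that excludes all harmful bottlenecks. It does not refer to which node adopts which product.

For $i\in U$ that is not a source, let the **resistance** $\sigma(i,t)$ be the largest number below $\theta(i,t)$ that is the total weight of a set of edges entering $i$. So a set of neighbours convinces $i$ of $t$ iff its weight exceeds $\sigma(i,t)$. In an equitable network, $\sigma(i,t)=(r(i,t)-1)/|N(i)|$.

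**Definition 4.1.** Assume an unrestricted network.

- A set $T\subseteq P$ **spreads avoiding** $Z\subseteq U$ if $U\setminus Z$ can be ordered as follows: each node $i$ that is not a source receives weight greater than $\sum_{t\in T}\sigma(i,t)$ from the earlier nodes together with the seeds of the products in $T$.
- The network is **robust** if every $T\subseteq P$ spreads avoiding every $Z\subseteq U$ with $|Z|<|T|$. □

For given $T$ and $Z$ this is a statement about an ordinary diffusion of one product. It holds, in particular, if the pooled seeds of $T$ reach all of $U\setminus Z$, without help from $Z$, at the thresholds $\sum_{t\in T}\theta(i,t)$.

**Theorem 4.2.** Assume a robust network.

(i) Every division is attainable.

(ii) Let the undecided nodes have positive values $\omega(i)\le\mu$, and let $b_1,\dots,b_k\ge0$ have sum $\omega(U)$. Then some $P$-configuration covers $U$ and satisfies $\omega(X_t)>b_t-\mu$ for all $t$.

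(iii) For every $i\in U$ there is a reachable network in which $i$ can adopt each of the $k$ products.

We need one lemma.

**Lemma 4.3.** In a robust network, every bottleneck $(R_t)_{t\in T}$ satisfies $F(R)\cup\bigcup_{t\in T}R_t=U$.

**Proof.** Order $U\setminus F(R)$ as in Definition 4.1, with $Z=F(R)$. Suppose that some node of this ordering lies in no $R_t$, and let $i$ be the first such node.

If $i$ is a source, it belongs to every $\Gamma_t(R_t)$. Otherwise it receives weight greater than $\sum_{t\in T}\sigma(i,t)$ from $\bigcup_{t\in T}(S_t\cup R_t)$. So for some $t\in T$ it receives more than $\sigma(i,t)$ from $S_t\cup R_t$, that is, $i\in\Gamma_t(R_t)$. In both cases $i\in F(R)$, a contradiction. □

**Proof of Theorem 4.2.** (i) By Lemma 4.3, $g(T)=|U|$ for all non-empty $T$. Apply Corollary 3.4.

(ii) Call $X$ sufficient for $t$ if $\omega(X)>b_t-\mu$. A bottleneck as in Theorem 3.2(b), together with its frontier, would have value at most
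$$\sum_{t\in T}(b_t-\mu)+(|T|-1)\mu<\omega(U),$$
contrary to Lemma 4.3. So all goals can be met. Continue the adoptions until the frontier is empty. The resulting configuration is a bottleneck, and hence covers $U$.

(iii) Call $X$ sufficient for $t$ if $i\in\Gamma_t(X)$. A $t$-feasible set that contains $i$ is sufficient. So in a bottleneck as in Theorem 3.2(b), the node $i$ would lie neither in the sets $R_t$ nor in the frontier, contrary to Lemma 4.3. Thus some $P$-configuration has $i\in\Gamma_t(X_t)$ for all $t$. If $i\in X_t$ for some $t$, replace $X_t$ by the set of nodes preceding $i$ in a $t$-ordering. □

To recover the Győri–Lovász theorem, take an equitable network without sources, with one seed per product and with $r(i,t)=1$ throughout. All resistances are then 0. Robustness says that after deleting fewer than $k$ nodes, possibly including seeds, every remaining node can be reached from a remaining seed. By Menger's theorem this is the hypothesis of Lovász's directed version. Part (i) is its conclusion: a partition into $k$ arborescences with prescribed roots and sizes.

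We now give a sufficient condition that involves one product at a time.

**Definition 4.4.** Assume an unrestricted equitable network. A **level** is a function $q:U\to\mathbb N$ that vanishes on the sources. Product $t$ **takes over at level $q$** if $U$ can be ordered so that each node $i$ has at least $q(i)$ neighbours among $S_t$ and the earlier nodes. □

This is a variant of the well-structuredness of [AM14]. It is tested in the same way, in time $O(n^2)$, by repeatedly appending any node that qualifies.

**Corollary 4.5.** Assume an unrestricted equitable network in which each product $t$ takes over at level $\sum_{s\ge t}r(\cdot,s)$. Then the network is robust, so every division is attainable.

**Proof.** Given $T$ and $Z$ with $|Z|<|T|$, take the ordering for $t=\min T$ and delete $Z$ from it. Each remaining node $i$ that is not a source retains at least
$$\sum_{s\in T}r(i,s)-(|T|-1)\ >\ \sum_{s\in T}\bigl(r(i,s)-1\bigr)$$
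neighbours among $S_t$ and the earlier nodes. □

Suppose that $r(i,t)=r(i)$ does not depend on $t$. Then it suffices that the products take over at the levels $kr,(k-1)r,\dots,r$, and in particular that each takes over at level $kr$. In Example 2.3 with $h=kr-1$, every product takes over at the level equal to $kr-1$ on the followers, and yet some divisions are not attainable.

## 5 Computing a division

Read as an algorithm, the proof of Lemma 3.3 makes two recursive calls and gives only an exponential bound. In this section and the next we obtain polynomial bounds in several cases. To *compute* a division means to find a configuration with the given shares, together with its orderings.

**Theorem 5.1.**

(i) In a robust network with $k\le3$, every division can be computed with $O(n^4)$ arithmetic operations.

(ii) Assume an unrestricted equitable network in which a single ordering of $U$ witnesses that every product takes over at level $\sum_{s\in P}r(\cdot,s)$. Then every division can be computed in time $O(n^2+nk)$.

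(iii) Fix $k\ge2$ and $r\ge1$. Consider acyclic unrestricted equitable networks without seeds in which $r(i,t)=r$ for all non-sources $i$ and all $t$.

- If all non-sources have at least $kr$ neighbours, then every division is attainable.
- If they are only required to have at least $kr-1$ neighbours, it is NP-complete to decide whether the division into equal shares is attainable.

Part (ii) is a threshold counterpart of the fast algorithm for acyclic graphs in [HJKM26].

**Proof.** (i) Call a $t$-feasible set *short* if it has fewer than $n_t$ nodes, and *full* if it has exactly $n_t$. By Lemma 4.3 and the count in the proof of Corollary 3.4,
$$\text{every $T$-configuration of short sets has at least $|T|$ frontier nodes.}\tag{2}$$

We use the following subroutine.

*Detour.* Let $R$ be a $T$-configuration of short sets, with frontier $F$. Let $c\notin T$, and let $W_c$ be a full set disjoint from the sets of $R$, given with a $c$-ordering. Suppose that $|F\setminus W_c|<|T|$, so that $F$ meets $W_c$ by (2). Let $x$ be the last node of $F$ in $W_c$, and let $Y_0$ be the set of nodes preceding it. Then $|F\setminus Y_0|\le|T|$.

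Start from $Y=Y_0$. While $Y$ is short, the configuration $(R,Y)$ has by (2) a frontier node outside $F\setminus Y_0$. This node is not in $F$, so it lies in $\Gamma_c(Y)$, and we append it to $Y$. With $O(n^2)$ operations we obtain a new full set for $c$. It begins with $Y_0$ and avoids both $F\setminus Y_0$ and the sets of $R$. In particular, it avoids $x$.

*The main step.* We fill the products one after another, one node at a time. So assume a configuration that consists of a short set $R_a$ and full sets for at most two other products. Put $D=\Gamma_a(R_a)\setminus R_a$, which is non-empty by (2). It suffices to replace the full sets so that some node of $D$ becomes unused, since that node can then be added to $R_a$.

Suppose that no node of $D$ is unused. If there is one full set, a detour with $T=\{a\}$ frees a node of $D$. So let there be two full sets, $W_b$ and $W_c$. We first arrange the following situation:

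> (∗) $(R_a,R_b,W_c)$ is a configuration, $|R_b|\le n_b$, the set $W_c$ is full and its ordering begins with a set $Q$, a node $d\in D$ is unused, and $D\subseteq R_b\cup Q\cup\{d\}$.

*Case 1.* $D$ meets only one of the two sets, say $W_b$.

Let $d$ be the last node of $D$ in $W_b$, let $R_b$ be the set of nodes preceding it, and put $Q=\emptyset$.

*Case 2.* $D$ meets both sets.

Let $d_b$ and $d_c$ be the last nodes of $D$ in $W_b$ and $W_c$, and let $Q_b$ and $Q_c$ be the sets of nodes preceding them. We extend $Q_b$ and $Q_c$ together. While both extensions are short, (2) for all three products gives a frontier node other than $d_b$ and $d_c$. It is not in $D$, so it can be appended to one of the two extensions.

Eventually one extension is full, say that of $Q_c$. Take it as the new $W_c$ and discard the other extension. Put $Q=Q_c$, $d=d_c$ and $R_b=Q_b+d_b$.

We now enlarge $R_b$ until it is full, keeping (∗) with the same $Q$ and $d$. As long as $R_b$ is short, $\Gamma_b(R_b)$ contains a node $z$ outside $R_a\cup R_b\cup Q\cup\{d\}$:

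- In Case 1, take a frontier node of $(R_a,R_b)$ other than $d$. It exists by (2) and is not in $D$.
- In Case 2, take the first node of the original $W_b$ that is not in $R_b$. The original $W_b$ is disjoint from $R_a\cup Q\cup\{d\}$.

If $\Gamma_b(R_b)$ contains an unused node other than $d$, append it to $R_b$. Otherwise $d$ is the only frontier node of $(R_a,R_b)$ outside $W_c$, and $z\in W_c\setminus Q$. Perform a detour with $T=\{a,b\}$. The node $x$ that it frees does not precede $z$, so $x\notin Q$. Hence $x\notin D$, and therefore $x\in\Gamma_b(R_b)$. The new $W_c$ begins with $Q$ and avoids $d$ and $x$. Appending $x$ to $R_b$ preserves (∗).

When $R_b$ is full, $d$ is still unused, as required. There are at most $n$ main steps, each taking $O(n^3)$ operations.

(ii) Start with empty sets. While some product $t$ has $|X_t|<n_t$, add to $X_t$ the *last* unused node of $\Gamma_t(X_t)$ in the common ordering. We show that such a node exists.

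Let $i$ be the first unused node. Each $X_s$ contains at most $r(i,s)$ neighbours of $i$ that precede $i$. Indeed, once it contains that many, $i$ lies in $\Gamma_s(X_s)$, and from then on $s$ takes no node preceding $i$ while $i$ is unused.

Now $i$ has at least $\sum_s r(i,s)$ neighbours among $S_t$ and the earlier nodes, and all earlier nodes are used. So at least $r(i,t)$ of these neighbours lie in $S_t\cup X_t$, that is, $i\in\Gamma_t(X_t)$. Keeping a counter for each node and product gives the stated running time.

(iii) The first claim follows from (ii), applied to a topological ordering. For the second, a configuration with its orderings is a certificate, so the problem is in NP.

We reduce from SAT. Given a formula with $m\geq1$ variables and $h$ non-empty clauses, put $L=3m+h+2$. The network has $kr$ sources: two nodes $x$ and $y$, and a set $B$ of $kr-2$ further nodes. Every non-source has all of $B$ as neighbours. The non-sources and their other neighbours are as follows.

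| Nodes | Neighbours outside $B$ |
|---|---|
| chain node $c_0$ | $x$ |
| two literal nodes for variable $j$, $1\le j\le m$ | $c_{j-1}$ and $y$ |
| chain node $c_j$, $1\le j\le m$ | the two literals of variable $j$ |
| one node for each clause | the literals of the clause |
| $2m+2$ leaves | $y$ |
| $(k-1)L-(2m+1)$ padding nodes | $c_m$ |

The network is acyclic and has $kL$ non-sources, each with at least $kr-1$ neighbours. For these we put $\theta(i,t)=r/|N(i)|$. The equal shares are $L+r$.

Suppose that the formula has a satisfying assignment.

- Product 1 takes $x$, $r-1$ nodes of $B$, the chain, the false literals and $L-(2m+1)$ padding nodes.
- Product 2 takes $y$, $r-1$ nodes of $B$, the true literals, the clauses and the leaves.
- Every other product takes $r$ nodes of $B$ and $L$ padding nodes.

This is a configuration with equal shares.

Conversely, take a configuration with equal shares. Every product holds at least $r$ sources, because its first non-source, if it has one, needs that many. So every product holds exactly $r$ sources and $L$ non-sources. A product holding both $x$ and $y$ could not win a first non-source, as no node has both as neighbours.

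So we may assume that $x\in X_1$ and $y\in X_2$. Each of these two products holds $r-1$ nodes of $B$. Hence every non-source of $X_1$ is reached from $x$ by a path inside $X_1$, and similarly for $X_2$ and $y$.

The set $X_1$ contains no leaf, and there are only $L-1$ chain, literal and clause nodes. So $X_1$ contains a padding node, and with it the whole chain and a literal of each variable. Then $X_2$ contains no chain or padding node and at most one literal of each variable. Since $L=(2m+2)+m+h$, it contains every clause node. The literals in $X_2$ therefore satisfy the formula. □

## 6 Outcomes induced by prices

Under a stronger assumption, one table of numbers describes an outcome for every division at once. An **assignment** is a map $f:U\to P$. Given **valuations** $v_i(t)$, we call $f$ **efficient** if it maximizes $\sum_{i\in U}v_i(f(i))$ among the assignments with the same shares. For instance, fix any prices $y_1,\dots,y_k$ and let each node choose a product that maximizes $v_i(t)-y_t$. The resulting assignment is efficient.

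**Theorem 6.1.** Assume an unrestricted equitable network and levels $q_1,\dots,q_k$ such that each product $t$ takes over at level $q_t$ and
$$q_t(i)\ \ge\ r(i,t)+\sum_{s>t}q_s(i)\qquad\text{for all }i\in U.\tag{3}$$
Then one can compute, in time polynomial in $n$ and $k$, valuations such that $(f^{-1}(t))_{t\in P}$ is a configuration for every efficient assignment $f$. Consequently, every division can be computed in polynomial time.

If $r(i,t)=r(i)$ does not depend on $t$, then (3) holds for $q_t=2^{k-t}r$. So it suffices that each product takes over at level $2^{k-1}r$. For $k=2$ the assumption is the same as in Corollary 4.5.

The valuations generalize the $st$-numberings of [LEC67], and are similar in spirit to the convex embeddings of [LLW88]. In arbitrary graphs it is NP-complete to decide whether there is a numbering in which every non-terminal node has two earlier and two later neighbours [KP18].

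We define the valuations one product at a time, starting from an auxiliary product 0 with $v_i(0)=0$ for all $i$. Suppose that they are defined for the products $0,\dots,t$, and let $1\le s\le t$. A neighbour $j$ of $i\in U$ is an **$s$-supporter of $i$ at stage $t$** if either $j\in S_s$, or $j\in U$ and
$$v_j(s)-v_i(s)>v_j(s')-v_i(s')\qquad\text{for all }s'\in\{0,\dots,t\}-s.$$

**Lemma 6.2.** Suppose that $t\geq1$ takes over at level $q_t$, and that integer valuations are given for the products $0,\dots,t-1$. Then one can compute in polynomial time numbers $v_i(t)$, all multiples of $2^{-n}$, such that for every $i\in U$:

- $i$ has at least $q_t(i)$ $t$-supporters at stage $t$;
- at most $q_t(i)$ of the supporters of $i$ at stage $t-1$ cease to be supporters for the same product at stage $t$.

**Proof.** For $i\in U$ and $j\in N(i)\cap U$, put
$$\ell(j,i)=\max_{0\le s<t}\bigl(v_j(s)-v_i(s)\bigr).$$
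This is a non-negative integer. If $j$ is an $s$-supporter of $i$ at stage $t-1$, then $\ell(j,i)=v_j(s)-v_i(s)\ge1$.

Once $v_j(t)$ is defined, call $v_j(t)-\ell(j,i)$ the *offer* of $j$ to $i$. Then $j$ is a $t$-supporter of $i$ iff its offer is greater than $v_i(t)$. An old supporter $j\in U$ keeps its status iff its offer is smaller than $v_i(t)$. Seeds always keep their status.

Put $e(i)=\max(0,\,q_t(i)-|N(i)\cap S_t|)$. We process the nodes of $U$ as in Knuth's generalization of Dijkstra's algorithm [Knu77], with a perturbation that prevents ties. The *key* of an unprocessed node $i$ is 0 if $e(i)=0$. Otherwise it is the $e(i)$-th largest offer to $i$ from a processed neighbour, or $-\infty$ if there are fewer than $e(i)$ such offers. In step $h=1,2,\dots$ we select an unprocessed node $i$ with the largest key $b$, and put
$$v_i(t)=b-2^{-h}.$$

We make three observations.

1. *The selected key is finite.* Take an ordering witnessing that $t$ takes over at level $q_t$. Its first unprocessed node $i'$ has at least $e(i')$ processed neighbours.
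2. *The value set in step $h$ is a negative odd multiple of $2^{-h}$.* Indeed, by induction, the selected key is a non-positive multiple of $2^{-(h-1)}$.
3. *The selected keys never increase.* The offers of a node processed with key $b$ are smaller than $b$. After a new offer arrives, a key is at most the maximum of its old value and that offer.

Consider the node $i$ processed in step $h$ with key $b$. By observation 2 and the integrality of $\ell$, the offers to $i$ from previously processed neighbours are distinct negative multiples of $2^{-(h-1)}$. So exactly $e(i)$ of them are at least $b$; this includes the case $e(i)=0$, where $b=0$. These offers exceed $v_i(t)$. Together with the seeds of $t$, they give at least $q_t(i)$ $t$-supporters.

The other offers from previously processed neighbours are at most $b-2^{-(h-1)}<v_i(t)$. Finally, let $j$ be an old supporter that is processed after $i$. By observation 3 we have $v_j(t)<b$. Since $\ell(j,i)\geq1$, its offer is smaller than $b-1<v_i(t)$. So at most $e(i)\le q_t(i)$ old supporters lose their status. □

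**Proof of Theorem 6.1.** Apply Lemma 6.2 for $t=1,\dots,k$. After each application, multiply all valuations by $2^n$. This makes them integers and does not change the supporters. If the valuations lie in $[-M,0]$ before such a round, they lie in $[-2^nn(M+1),0]$ after it. So they have $O(kn)$ bits, and the computation takes polynomial time.

By Lemma 6.2 and (3), at stage $k$ each node $i\in U$ has at least $r(i,t)$ $t$-supporters for every product $t$.

Let $f$ be efficient, let $f(i)=t$, and let $j\in U$ be a $t$-supporter of $i$. If $f(j)=s\ne t$, then exchanging the products of $i$ and $j$ keeps the shares and increases the total by
$$\bigl(v_j(t)-v_i(t)\bigr)-\bigl(v_j(s)-v_i(s)\bigr)>0.$$
Hence $f(j)=t$. Comparison with product 0 gives $v_j(t)>v_i(t)$. So listing $f^{-1}(t)$ in non-increasing order of $v_i(t)$ yields a $t$-ordering.

Finally, an efficient assignment with given shares is a maximum weight perfect matching between $U$ and a set containing $n_t$ copies of each product $t$. It can be found in polynomial time. □

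## 7 Conclusions and future work

Apt and Markakis showed that, in the absence of sources, thresholds above $1/2$ force a unique outcome. Our results describe the opposite extreme. In a robust network, the positions of the seeds and the differences between the products place no restriction on how the undecided nodes are shared out. Any prediction of the shares must then rest on assumptions about the order of adoptions and about how a node chooses when it can adopt several products.

Three questions remain open.

**Four or more products.** Can every division of a robust network be computed in polynomial time? The algorithm of [HJKM26] relies on flows and minimum cuts, for which we have no substitute when several neighbours are needed.

**Prices at the sharp level.** Corollary 4.5 needs the factor $k$, while Theorem 6.1 uses $2^{k-1}$. We do not know the smallest factor that guarantees the existence of the valuations.

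**Networks that are not robust.** Corollary 3.4 gives a region of shares that can be reached in any network. By Theorem 5.1(iii), an exact and efficiently testable description of all attainable divisions would imply P = NP. It would be useful to identify classes of networks for which this region is close to exact.

## References

- [AM14] K. R. Apt and E. Markakis. Social networks with competing products. *Fundamenta Informaticae* 129, 2014. arXiv:1204.5636.
- [BE17] R. Bredereck and E. Elkind. Manipulating opinion diffusion in social networks. *Proc. IJCAI*, 2017.
- [BFO10] A. Borodin, Y. Filmus and J. Oren. Threshold models for competitive influence in social networks. *Proc. WINE*, 2010.
- [BKL85] A. Björner, B. Korte and L. Lovász. Homotopy properties of greedoids. *Advances in Applied Mathematics* 6, 1985.
- [CCI18] L. S. Chandran, Y. K. Cheung and D. Issac. Spanning tree congestion and computation of generalized Győri–Lovász partition. *Proc. ICALP*, 2018. arXiv:1802.07632.
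- [CKL+07] J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM* 54, 2007.
- [CKP12] F. Chierichetti, J. Kleinberg and A. Panconesi. How to schedule a cascade in an arbitrary graph. *Proc. EC*, 2012.
- [CM07] D. Centola and M. Macy. Complex contagions and the weakness of long ties. *American Journal of Sociology* 113, 2007.
- [Gra78] M. Granovetter. Threshold models of collective behavior. *American Journal of Sociology* 83, 1978.
- [Győ76] E. Győri. On division of graphs to connected subgraphs. *Combinatorics (Keszthely, 1976)*, Colloq. Math. Soc. János Bolyai 18, 485–494.
- [HJKM26] M. T. Hajiaghayi, M. JafariRaviz, A. Kaviani and S. Mohammadkhani. Breaking the exponential barrier: the first polynomial-time algorithm for the Győri–Lovász theorem. arXiv:2608.30945, 2026.
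- [HT16] A. Hoyer and R. Thomas. The Győri–Lovász theorem. arXiv:1605.01474, 2016.
- [KKT03] D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *Proc. KDD*, 2003.
- [Knu77] D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters* 6, 1977.
- [KP18] Z. Király and D. Pálvölgyi. Acyclic orientations with degree constraints. arXiv:1806.03426, 2018.
- [LEC67] A. Lempel, S. Even and I. Cederbaum. An algorithm for planarity testing of graphs. *Theory of Graphs: International Symposium*, 215–232, 1967.
- [LLW88] N. Linial, L. Lovász and A. Wigderson. Rubber bands, convex embeddings and graph connectivity. *Combinatorica* 8, 1988.
- [Lov77] L. Lovász. A homology theory for spanning trees of a graph. *Acta Math. Acad. Sci. Hungar.* 30, 241–251, 1977.
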